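# Minimax estimation of every normal mean under a rooted-tree order restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means of finitely many normal populations, with common known variance and arbitrary sample sizes, are ordered by a rooted tree. We ask how accurately they can all be estimated by an estimator that obeys the order. Let $R$ be the minimax value, over all such estimators, of the largest ratio of a component's mean squared error to that of its sample mean. We define a deterministic index $\tau\ge1$ of the tree and the sample sizes and prove that $|\sqrt R-\tau|\le C\tau^{3/4}$, with $C$ absolute. Thus $R$ is bounded exactly when $\tau$ is. Whenever $\tau\to\infty$, we have $R\sim\tau^2$, and a max–min of affine estimators attains this value. We evaluate the index for a control and $s$ treatments with arbitrary sample sizes, for balanced regular trees, and for the least favorable trees. For equal sample sizes we also find the order of the worst-case risk over every minor-closed class of order diagrams.

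## 1. INTRODUCTION

Let $T$ be a finite tree with root $o$, and write $u\le v$ if $u$ lies on the path from $o$ to $v$. We observe independent sample means

$$X_v\sim N(\mu_v,\sigma^2/n_v),\qquad v\in T,\tag{1.1}$$

where $\sigma$ is known and $\mu$ belongs to the cone

$$\mathcal C=\{\mu:\ \mu_u\le\mu_v\text{ whenever }u\le v\}.\tag{1.2}$$

We take $\sigma=1$ and set $\sigma_v=n_v^{-1/2}$. A path gives the simple order. A star gives the *simple tree order* $\mu_0\le\mu_i$, $i=1,\dots,s$, for a control and $s$ treatments.

Under the simple order, each component of the restricted maximum likelihood estimator (MLE) improves on the sample mean (Lee (1981), Kelly (1989)). Lee (1988) found that under the simple tree order this fails for $\mu_0$ when $s$ is large. Hwang and Peddada (1994) and Cohen and Sackrowitz (2002) responded with other order-restricted estimators. Chaudhuri and Perlman ([CP] (2005, 2007)) proposed bias corrections for the MLE, and showed how the bias and consistency of the MLE and of the Cohen–Sackrowitz estimator (CSE) depend on the sample sizes.

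These studies concern particular estimators. Behind them lies a question about the model: how much of the failure can be removed by choosing a better order-restricted estimator? The question must be asked for all components together, because any estimate of $\mu_0$ constrains the estimates of the other means.

Call an estimator $\hat\mu$ *order-preserving* if it takes its values in $\mathcal C$, and define

$$R=R(T,n)=\inf_{\hat\mu\text{ order-preserving}}\ \sup_{\mu\in\mathcal C}\ \max_{v\in T}\ n_vE_\mu(\hat\mu_v-\mu_v)^2 .\tag{1.3}$$

Without the restriction on $\hat\mu$ the value is 1, since $\mathcal C$ contains arbitrarily large cubes. So $R$ is the factor lost by reporting estimates that obey the order.

Our main result, Theorem 2.1, determines $R$ for every rooted tree and every allocation of sample sizes, with a relative error that vanishes as $R\to\infty$. Section 3 constructs the estimator, and Section 4 gives the matching lower bound for all order-preserving estimators. Section 5 treats special cases. For example, under the simple tree order with $n_i=\lambda n_0$ for all $i\geq 1$,

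$$R\sim2\min\Big\{\log\lambda,\ \frac{\log s}{\lambda}\Big\}\tag{1.4}$$

whenever the right side diverges. In part of this range the MLE is asymptotically minimax although its risk ratio is unbounded. Section 6 considers other partial orders.

Several ingredients have precedents. Max–min estimators over order intervals were studied by Fokianos, Leucht and Neumann (2020) and Deng and Zhang (2020), mainly for integrated or average loss. Arias-Castro, Candès, Helgason and Zeitouni (2008) showed that a path of shifted means can be undetectable in a regular tree. Lemma 4.1 is a version of this for arbitrary trees and shifts. Nested quadratic constraints like those in (2.1) are familiar from the generalized random energy model (Capocaccia, Cassandro and Picco (1987)). The central step here is a fixed-point argument that extracts, from an arbitrary estimator, the weights needed to build an almost equally good max–min estimator.

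## 2. THE INDEX OF A TREE-ORDERED DESIGN

Let $T_u=\{w:w\ge u\}$, let $[u,v]$ be the path from $u$ to $v\ge u$, and let $n[u,v]$ be its total sample size. Put $\langle a,b\rangle=\sum_xn_xa_xb_x$, with norm $\|\cdot\|$. Then $Z=X-\mu$ is a standard normal vector for this inner product.

Vectors on $[u,v]$ are extended by zero, and a scalar stands for the corresponding constant vector on $[u,v]$. For $y$ on $[u,v]$, write $\|y\|_w$ for the norm of its restriction to $[u,w]$. The letter $C$ denotes absolute constants.

For $g>0$ and $H:[u,v]\to[0,\infty]$, define

$$D_H(u,v;g)=\min\{\|g-y\|:\ \|y\|_w\le H(w)\text{ for all }w\in[u,v]\}.\tag{2.1}$$

For a probability distribution $\theta$ on $T_u$, set

$$h_\theta(w)=\sqrt{2\log(1/\theta(T_w))},\qquad D_\theta=D_{h_\theta}.\tag{2.2}$$

Call $t\ge1$ *feasible* if there are distributions $\theta_u$ on $T_u$, $u\in T$, such that

$$\sum_{u\le v}\sigma_u^2\exp\Big\{-\tfrac12D_{\theta_u}\big(u,v;\,t(\sigma_u+\sigma_v)\big)^2\Big\}\le\sigma_v^2\qquad\text{for all }v\in T.\tag{2.3}$$

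The *index* $\tau=\tau(T,n)$ is the infimum of the feasible $t$. It is finite, because $h_\theta(u)=0$ forces $y_u=0$ and hence

$$D_\theta(u,v;g)\ge g/\sigma_u.\tag{2.4}$$

Informally, the estimate at $u$ must search $T_u$ for a path of low means, and $\theta_u$ allocates this search. The vector $y$ is the part of a drop of size $g$ along $[u,v]$ that the search cannot tell from noise. The remainder is concealed by chance with probability about $e^{-D^2/2}$, and then the estimate at $u$ pushes up the estimate at $v$. Condition (2.3) limits the total damage at $v$.

**Theorem 2.1.** *For every finite rooted tree and all sample sizes,*

$$\big|\sqrt{R(T,n)}-\tau(T,n)\big|\le C\,\tau(T,n)^{3/4}.\tag{2.5}$$

*In particular, along any sequence of designs $R$ is bounded if and only if $\tau$ is bounded, and $R/\tau^2\to1$ if $\tau\to\infty$.*

This will follow from Theorems 3.2 and 4.3. Both use two properties of (2.1).

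**Lemma 2.2.** *The minimizer $y$ in (2.1) is nondecreasing along $[u,v]$, with values in $[0,g]$. If $H>0$, then*

$$g-y=\sum_{w\in[u,v]}\alpha_w\,y1_{[u,w]},\tag{2.6}$$

*where $\alpha_w\ge0$, and $\alpha_w=0$ unless $\|y\|_w=H(w)$. Also, for every $H$,*

$$D_H(u,v;cg)\ge c\,D_H(u,v;g),\qquad c\ge1.\tag{2.7}$$

*Proof.* If $H>0$, Slater's condition holds and (2.6) is the Kuhn–Tucker condition. It gives $y_x=g/(1+\sum_{w\ge x}\alpha_w)$, which is nondecreasing and lies in $[0,g]$. In general $y$ vanishes up to the last zero of $H$, and the same argument applies to the rest of the path. For (2.7), note that $y/c$ satisfies the constraints whenever $y$ does. ∎

By (2.7), every $t>\tau$ is feasible.

**Lemma 2.3.** *Let $y:[u,v]\to[0,g]$ be nondecreasing, let $0<\epsilon<1$, and put $\ell_w=g\,n[u,w]^{1/2}$. The set $I=\{w:\|y\|_w\le\epsilon\ell_w\}$ is an initial segment of $[u,v]$, possibly empty. The vector $y^\epsilon$ that equals $0$ on $I$ and $(1-\epsilon)y$ elsewhere is nondecreasing, and*

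$$\|(1-\epsilon)g-y^\epsilon\|\le\|g-y\|.\tag{2.8}$$

*Proof.* The ratio $\|y\|_w^2/\ell_w^2$ is a running weighted average of a nondecreasing sequence, so it is nondecreasing. This proves the first two assertions. If $I$ is empty, (2.8) is immediate. If $I=[u,z]$, then $\|g-y\|\ge\|g-y\|_z\ge(1-\epsilon)\ell_z$. The left side of (2.8) is therefore at most $(1-\epsilon)(\|g-y\|+\epsilon\ell_z)\le\|g-y\|$. ∎

## 3. A MAX–MIN ESTIMATOR

Let $t>256$ and $\epsilon=4t^{-1/4}$. Suppose that $(1-\epsilon)t$ is feasible, with distributions $\theta_u$. For each pair $u\le v$, let $y=y^{uv}$ be the minimizer in (2.1) for

$$g=t(\sigma_u+\sigma_v),\qquad H(w)=h_{\theta_u}(w)+\epsilon^2g\,n[u,w]^{1/2}.\tag{3.1}$$

Put $r=r^{uv}=g-y$ and $\Delta_{uv}=\|r\|$.

In the notation of Lemma 2.3, if $w\notin I$ then $\|y^\epsilon\|_w\le\|y\|_w-\epsilon^2\ell_w\le h_{\theta_u}(w)$. Hence (2.8) gives

$$\Delta_{uv}\ge D_{\theta_u}(u,v;(1-\epsilon)g)>0.\tag{3.2}$$

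Define

$$A_{uv}=\frac{\langle r^{uv},X+y^{uv}\rangle}{\langle r^{uv},1\rangle}-t\sigma_u,\qquad\quad \mu_v^*=\max_{u\le v}\ \min_{w\ge u}A_{uw}.\tag{3.3}$$

The range of the maximum grows with $v$, so $\mu^*$ is order-preserving. It is also translation equivariant and nondecreasing in each $X_x$.

Since $r$ is nonnegative and nonincreasing, $\langle r,X\rangle/\langle r,1\rangle$ is a convex combination of the pooled means over the segments $[u,w]$. Its standard deviation therefore satisfies

$$\Delta_{uv}/\langle r^{uv},1\rangle\le\sigma_u.\tag{3.4}$$

We use two standard facts about a 1-Lipschitz function $f$ of $Z$ (Ledoux (2001)). For $x\ge0$, $\Pr[f\ge Ef+x]\le e^{-x^2/2}$. If $\Pr[f\le0]\ge\frac12$, then $\Pr[f>x]\le1-\Phi(x)$.

For fixed $u$, and for $w\ge u$ and $g>0$, define $G(w,g)\ge0$ by

$$G(w,g)^2=\max\{2\langle a,-Z\rangle-\|a\|^2:\ a:[u,w]\to[0,g]\text{ nondecreasing}\}.$$

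**Lemma 3.1.** *For any distribution $\theta$ on $T_u$, with probability at least $\frac12$,*

$$G(w,g)\le h_\theta(w)+\epsilon^2g\,n[u,w]^{1/2}\qquad\text{for all }w\ge u,\ g\ge t\sigma_u.\tag{3.5}$$

*Proof.* The maximizing $a$ is the projection of $-Z$ on a convex set containing 0. So $\langle a,-Z\rangle\ge\|a\|^2$, and $\|a\|\le G$. The gradient of $G^2$ is $-2a$. Thus $G$ is 1-Lipschitz in $Z$.

For integers $i,j\ge0$ and $v\ge u$, put $\ell=2^{i+j}t$ and

$$\Gamma_v^{ij}=\max\{G(w,2^it\sigma_u):\ w\in[u,v],\ n[u,w]\le4^jn_u\}.$$

This too is 1-Lipschitz. A nondecreasing $a:[u,w]\to[0,g]$ is a convex combination of 0 and the vectors $g1_{[x,w]}$. So $(\Gamma_v^{ij})^2$ is at most $2^{i+1}t\sigma_u$ times the range of a Gaussian random walk, started at 0, of total variance at most $4^jn_u$. By the reflection principle the expected range is at most $2^{j+1}\sqrt{n_u}$. Hence $E\Gamma_v^{ij}\le b:=2\sqrt\ell$.

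Suppose that (3.5) fails at $(w,g)$. Take the least $i,j$ with $g\le2^it\sigma_u$ and $n[u,w]\le4^jn_u$. Then

$$\epsilon^2g\,n[u,w]^{1/2}\ge\epsilon^2\ell/4=4\ell/\sqrt t\ge2b.$$

So $\Gamma_v^{ij}-E\Gamma_v^{ij}\ge h_\theta(w)+b$ for every $v\in T_w$. With $\psi(x)=e^{(x-b)^2/2}1\{x\ge b\}$, it follows from (2.2) that

$$\sum_v\theta(v)\,\psi(\Gamma_v^{ij}-E\Gamma_v^{ij})\ge1.$$

For fixed $i,j$ the expectation of the left side is at most

$$e^{-b^2/2}+\int_0^\infty xe^{x^2/2}e^{-(x+b)^2/2}\,dx=(1+b^{-2})e^{-b^2/2}\le2e^{-2\ell}.$$

These bounds sum to less than $\frac12$ over $i,j$. Markov's inequality completes the proof. ∎

**Theorem 3.2.** *If $t>256$ and $t-4t^{3/4}$ is feasible, then*

$$n_vE_\mu(\mu_v^*-\mu_v)^2\le(t+1)^2\qquad\text{for all }\mu\in\mathcal C,\ v\in T.$$

*Proof.* First consider overestimation. We have $\mu\le\mu_v$ on $[u,v]$ and $\langle r,y\rangle=g\langle r,1\rangle-\Delta_{uv}^2$. With $\xi_{uv}=\langle r,Z\rangle/\Delta_{uv}\sim N(0,1)$, (3.4) gives

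$$\mu_v^*\le\max_{u\le v}A_{uv}\le\mu_v+t\sigma_v+U_v,\qquad U_v=\max_{u\le v}\sigma_u(\xi_{uv}-\Delta_{uv})^+.$$

Since $E[((\xi-\Delta)^+)^2]\le\frac12e^{-\Delta^2/2}$, (3.2) and (2.3) imply $EU_v^2\le\sigma_v^2/2$.

Next consider underestimation. Since $\mu\ge\mu_u$ on $T_u$,

$$\mu_u^*\ge\min_{v\ge u}A_{uv}\ge\mu_u-t\sigma_u-M_u,\qquad M_u=\max_{v\ge u}\frac{\langle r^{uv},-Z-y^{uv}\rangle}{\langle r^{uv},1\rangle}.$$

Suppose that (3.5) holds for $\theta_u$, and fix $v\ge u$. If $\alpha_w>0$ in (2.6), then $G(w,g)\le H(w)=\|y\|_w$. Taking $a=y1_{[u,w]}$ in the definition of $G$ gives $\langle y1_{[u,w]},-Z-y\rangle\le0$. Multiplying by $\alpha_w$ and summing, we obtain $\langle r,-Z-y\rangle\le0$.

Thus $\Pr[M_u\le0]\ge\frac12$. By (3.4), $M_u$ is $\sigma_u$-Lipschitz, so $E[(M_u^+)^2]\le\sigma_u^2/2$.

Finally, $|\mu_v^*-\mu_v|\le t\sigma_v+\max(U_v,M_v^+)$, and the last term has second moment at most $\sigma_v^2$. ∎

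## 4. A LOWER BOUND FOR ALL ORDER-PRESERVING ESTIMATORS

Let $P_\nu$ be the law of $X$ when its mean is $\nu$, where $\nu$ need not lie in $\mathcal C$. The first lemma shows that a shift along a random path cannot be detected if it satisfies the constraints $h_\theta$ with room to spare.

**Lemma 4.1.** *Let $\theta$ be a distribution on $T_u$, let $0<\delta\le\frac12$, and let $M>0$. For each $v$ in the support of $\theta$, let $a^v$ be a vector on $[u,v]$ such that, for $w\in[u,v]$,*

$$\|a^v\|_w>0\quad\Longrightarrow\quad h_\theta(w)\ge M\ \text{ and }\ \|a^v\|_w\le(1-\delta)h_\theta(w).\tag{4.1}$$

*Then for any $\omega$, the total variation distance between $P_\omega$ and $Q=\sum_v\theta(v)P_{\omega-a^v}$ satisfies*

$$\mathrm{TV}^2\le4\delta^{-1}e^{-\delta^2M^2/32}.$$

*Proof.* Write $h=h_\theta$. Let $\Lambda_v=dP_{\omega-a^v}/dP_\omega$, let $\Lambda_v^w$ be the factor of $\Lambda_v$ coming from $[u,w]$, and let $\Lambda=\sum_v\theta(v)\Lambda_v$. Let $\mathcal E_v$ be the event that

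$$\Lambda_v^w\le\theta(T_w)^{\delta-1}\quad\text{for all }w\in[u,v]\text{ with }h(w)\ge M.$$

Under $P_{\omega-a^v}$ we have $\log\Lambda_v^w=S_w+\frac12\|a^v\|_w^2$, where $S_w$ is a centered Gaussian random walk with variance $\|a^v\|_w^2$. If $\mathcal E_v$ fails at $w$, then

$$S_w>\tfrac12\delta(1-\delta)h(w)^2\ge\tfrac\delta8\big(\|a^v\|_w^2+M^2\big).$$

The maximal inequality for the martingale $\exp(\delta S_w/4-\delta^2\|a^v\|_w^2/32)$ shows that $\mathcal E_v$ fails with probability at most $\beta:=e^{-\delta^2M^2/32}$.

Fix $v$. For another support point $v'$, let $w=v\wedge v'$ be the last common vertex of $[u,v]$ and $[u,v']$. Integrating out the coordinates of $[u,v']$ beyond $w$ and changing measure on $[u,w]$ gives, when $h(w)\ge M$,

$$E_{\omega-a^v}[\Lambda_{v'};\mathcal E_v]\le E_\omega\big[\Lambda_{v'}^w\Lambda_v^w;\ \Lambda_v^w\le\theta(T_w)^{\delta-1}\big]\le\theta(T_w)^{\delta-1}.$$

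When $h(w)<M$ we have $\Lambda_v^w=1$, and the left side is at most 1. The same bounds hold for $v'=v$.

If $v'$ is drawn from $\theta$, then $\Pr[\theta(T_{v\wedge v'})\le x]\le x$. Therefore

$$E_{\omega-a^v}[\Lambda;\mathcal E_v]\le1+\int_0^{e^{-M^2/2}}x^{\delta-1}dx=1+\eta,\qquad\eta=\delta^{-1}e^{-\delta M^2/2}.$$

Now $\mathrm{TV}=E_Q(1-\Lambda^{-1})^+$ and $E_Q\Lambda^{-1}=1$. Bound $[(1-\Lambda^{-1})^+]^2$ by $\Lambda+\Lambda^{-1}-2$ on $\mathcal E_v$ and by 1 off it, and average over $v$. This gives $\mathrm{TV}^2\le\eta+3\beta$, which implies the assertion. ∎

The second lemma shows that one statistic cannot respond to many disjoint small shifts.

**Lemma 4.2.** *Let $0\le F(X)\le1$ and $0<\epsilon<1$. Let $q_1,\dots,q_k$ have disjoint supports and norms at most $d$. If $E_{\nu+q_i}F\ge E_\nu F+\epsilon$ for every $i$, then*

$$k\le4\epsilon^{-2}e^{(d+b)^2/2}\,E_\nu F^2,\qquad b=\sqrt{2\log(1/\epsilon)}.$$

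*Proof.* Let $B=e^{(d+b)^2/2}$, $\Lambda_i=dP_{\nu+q_i}/dP_\nu$ and $\Lambda_i'=\Lambda_i1\{\Lambda_i\le B\}$. Then $P_{\nu+q_i}[\Lambda_i>B]\le1-\Phi(b)\le\epsilon/2$, so $\mathrm{Cov}_\nu(F,\Lambda_i')\ge\epsilon/2$. Under $P_\nu$ the $\Lambda_i'$ are independent, with variances at most $B$. By the Cauchy–Schwarz inequality, $k\epsilon/2\le(kB\,E_\nu F^2)^{1/2}$. ∎

**Theorem 4.3.** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, $\epsilon=t^{-1/4}$ and $t_1=(1-2\epsilon)t$. If an order-preserving estimator satisfies $n_vE_\mu(\hat\mu_v-\mu_v)^2\le t_1^2$ for all $\mu\in\mathcal C$ and $v\in T$, then $(1+6\epsilon)t$ is feasible.*

*Proof.* For $u\le v$, let $g_{uv}$ be the least integer power of $1+\epsilon$ that is at least $t(\sigma_u+\sigma_v)$. For a given value $g$, put

$$F_v=\min(1,\hat\mu_v^+/g),\qquad \nu^v_x=g\,1\{x\not\le v\},\qquad\omega^u_x=g\,1\{x\not<u\}.$$

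Both $\nu^v$ and $\omega^u$ lie in $\mathcal C$. For $u\le v$ we have $\omega^u=\nu^v+g1_{[u,v]}$ and, because $\hat\mu$ is order-preserving, $F_u\le F_v$. The risk bound gives

$$E_{\nu^v}F_v^2\le(t_1\sigma_v/g)^2,\qquad E_{\omega^u}F_u\ge1-t_1\sigma_u/g.\tag{4.2}$$

In particular, for $g=g_{uv}$,

$$E_{\omega^u}F_u\ge E_{\nu^v}F_v+2\epsilon.\tag{4.3}$$

With $g=g_{uv}$, let $d_{uv}$ be the infimum of

$$\max\{\|q\|,\ \epsilon g\,n[u,z]^{1/2}\}\tag{4.4}$$

over all $z\in[u,v]$ and all vectors $q$ on $[u,z]$ such that $q_u=g$ and

$$E_{\nu^v+q}F_v\ge E_{\nu^v}F_v+\epsilon.\tag{4.5}$$

By (4.3), $q=g1_{[u,v]}$ qualifies. Thus $t\le g/\sigma_u\le d_{uv}<\infty$.

*Step 1: for every $v$,*

$$\sum_{u\le v}\sigma_u^2\exp\{-\tfrac12(1+2\epsilon)^2d_{uv}^2\}\le\sigma_v^2.\tag{4.6}$$

Fix $v$ and a value $g$ for which $J=\{u\le v:g_{uv}=g\}$ is nonempty. Put $p=(t\sigma_v/g)^2\le1$. For $d>t$, let $m(d)$ be the number of $u\in J$ with $d_{uv}<d$. For each such $u$ choose a qualifying pair $(z,q)$ for which (4.4) is less than $d$.

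Every $x\in J$ has $\epsilon^2g^2n_x\ge\epsilon^2t^2\ge1$. So each chosen segment $[u,z]$ contains at most $d^2$ members of $J$. Selecting greedily from the root upward, we obtain at least $m(d)/d^2$ disjoint segments. By Lemma 4.2 and (4.2), if $t_0$ is large,

$$m(d)\le4\epsilon^{-2}d^2e^{(d+b)^2/2}\,p\le p\,e^{(1+\epsilon)d^2/2}\qquad\text{for all }d>t.$$

Hence the $i$th smallest of the numbers $d_{uv}$, $u\in J$, satisfies $e^{-(1+\epsilon)d_{uv}^2/2}\le p/i$.

Now $(1+2\epsilon)^2\ge(1+\epsilon)^2+\epsilon$, and $\sigma_u^2\le g^2/t^2=\sigma_v^2/p$ for $u\in J$. So the contribution of $J$ to (4.6) is at most

$$\frac{\sigma_v^2}{p}\,e^{-\epsilon t^2/2}\sum_{i\ge1}(p/i)^{1+\epsilon}\le2\epsilon^{-1}p^\epsilon e^{-\epsilon t^2/2}\sigma_v^2.$$

As $g$ varies, $p$ runs through terms of a geometric progression in $(0,1]$ with ratio $(1+\epsilon)^{-2}$, so $\sum p^\epsilon\le C\epsilon^{-2}$. Since $C\epsilon^{-3}e^{-\epsilon t^2/2}\le1$ for large $t$, (4.6) follows.

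*Step 2: put $\bar g_{uv}=(1-\epsilon)^{-2}g_{uv}$. For every $u$ there is a distribution $\theta_u$ on $T_u$ such that*

$$D_{\theta_u}(u,v;\bar g_{uv})\ge d_{uv}\qquad\text{for all }v\ge u.\tag{4.7}$$

Suppose not. Then the sets

$$O_v=\{\theta:\ D_\theta(u,v;\bar g_{uv})<d_{uv}\},\qquad v\in T_u,$$

cover the simplex of distributions on $T_u$. They are open in the simplex: if $y$ satisfies the constraints for $\theta$ and $0<c<1$, then $cy$ satisfies them for all distributions near $\theta$.

A partition of unity $(\varphi_v)$ subordinate to this cover is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $\theta$. Then *$\theta\in O_v$ for every $v$ in the support of $\theta$.*

Fix such a $v$, and write $g=g_{uv}$ and $\bar g=\bar g_{uv}$. Let $y$ be the minimizer for $D:=D_\theta(u,v;\bar g)<d_{uv}$. Form $y^\epsilon$ by Lemma 2.3, with $\bar g$ in place of $g$. On $[u,v]$ set

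$$a^v=\min(g,y^\epsilon),\qquad q=g-a^v.$$

Then $q_u=g$, and the support of $q$ is a segment $[u,z]$. On this segment $(1-\epsilon)\bar g-y^\epsilon\ge q+\epsilon g$. By (2.8), the quantity (4.4) is at most $D<d_{uv}$, so (4.5) fails. Since $\nu^v+q=\omega^u-a^v$ and $F_u\le F_v$, (4.3) yields

$$E_{\omega^u-a^v}F_u<E_{\omega^u}F_u-\epsilon.\tag{4.8}$$

Both $F_u$ and $\omega^u$ depend on $g$, so before averaging (4.8) we restrict to one value of $g$. The possible values of $\ell=g_{uv}/\sigma_u$ are at least $t$ and lie in a geometric progression with ratio $1+\epsilon$. Their reciprocals sum to at most $2/(\epsilon t)<1$. So for some $g=\ell\sigma_u$, the set $\{v:g_{uv}=g\}$ has $\theta$-probability at least $1/\ell$. Let $\theta'$ be $\theta$ conditioned on this set. Then

$$h_{\theta'}\ge h_\theta-\sqrt{2\log\ell}\ge h_\theta-\epsilon^2\ell/2,$$

where we used $\epsilon^2\ell\ge\sqrt\ell$ and $\ell\ge t_0$.

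Let $v$ be in the support of $\theta'$, and suppose that $\|a^v\|_w>0$. By Lemma 2.3,

$$h_\theta(w)\ge\|y\|_w>\epsilon\ell,\qquad\|a^v\|_w\le(1-\epsilon)h_\theta(w).$$

Hence $h_{\theta'}(w)\ge(1-\epsilon/2)h_\theta(w)$, and (4.1) holds for $\theta'$ with $\delta=\epsilon/2$ and $M=\epsilon t/2$.

By Lemma 4.1, the squared total variation distance between $P_{\omega^u}$ and $\sum_v\theta'(v)P_{\omega^u-a^v}$ is at most $8t^{1/4}e^{-t/512}$. For large $t_0$ this is at most $\epsilon^2$. As $0\le F_u\le1$, this contradicts the $\theta'$-average of (4.8). Thus (4.7) holds.

*Step 3.* For large $t_0$ we have $(1+6\epsilon)t(\sigma_u+\sigma_v)\ge(1+2\epsilon)\bar g_{uv}$. By (2.7) and (4.7),

$$D_{\theta_u}\big(u,v;(1+6\epsilon)t(\sigma_u+\sigma_v)\big)\ge(1+2\epsilon)d_{uv}.$$

Now (4.6) gives (2.3) at the level $(1+6\epsilon)t$. ∎

*Proof of Theorem 2.1.* For a suitable $C$, the number $t=\tau+C\tau^{3/4}$ satisfies $t>256$ and $t-4t^{3/4}>\tau$. Theorem 3.2 gives $\sqrt R\le t+1$, which is one half of (2.5). In particular $\sqrt R\le C\tau$. For another suitable $C$, the number $t=\sqrt R+C\tau^{3/4}$ therefore satisfies $t\ge t_0$ and $t-2t^{3/4}>\sqrt R$. Theorem 4.3 gives $\tau\le t+6t^{3/4}$, which is the other half. ∎

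**Remark 4.1.** The lower bound assumes no continuity, equivariance or monotonicity in the data, while (3.3) has all three properties. To first order, they therefore cost nothing on a rooted tree.

**Remark 4.2.** The constant in (2.5) is large. The theorem does not give the exact value of $R$ when $R$ is bounded, and (3.3) is not tuned for small designs. We also do not give an efficient algorithm for the optimal $\theta_u$ on a general tree. In the cases below, explicit choices suffice.

## 5. THE SIMPLE TREE ORDER AND OTHER SPECIAL CASES

We first return to the model of [CP] (2007), allowing the treatment sample sizes to differ.

**Theorem 5.1.** *For the simple tree order put $\lambda_i=n_i/n_0$ and*

$$\kappa=\inf\Big\{K\ge1:\ \sum_{i:\ \lambda_i>e^K}e^{-K\lambda_i}\le1\Big\}.\tag{5.1}$$

*Then $|\tau-\sqrt{2\kappa}|\le2$. Hence $R$ is bounded if and only if $\kappa$ is bounded, and $R\sim2\kappa$ if $\kappa\to\infty$.*

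*Proof.* Only $\theta=\theta_0$ has to be chosen. Condition (2.3) holds automatically at the root. At treatment $i$ it reads $e^{-2t^2}+\lambda_ie^{-D_i^2/2}\le1$, where

$$D_i^2=t^2(1+\lambda_i^{-1/2})^2+\big[\big(t(1+\lambda_i^{1/2})-h_\theta(i)\big)^+\big]^2.$$

Let $K$ satisfy the inequality in (5.1), and put $t=\sqrt{2K}+2$. Set $\theta(i)=e^{-K\lambda_i}$ for $\lambda_i>e^K$, and place the remaining mass at the root. If $\lambda_i>e^K$, then $D_i\ge2\sqrt{\lambda_i}$. Otherwise use $D_i\ge t$. In both cases $\lambda_ie^{-D_i^2/2}\le e^{-2}$, so $t$ is feasible.

Conversely, let $t$ be feasible and put $K=(t+2)^2/2$. If $\lambda_i>e^K$, then $t\lambda_i^{-1/2}\le1$ and $D_i^2\ge2\log\lambda_i>(t+2)^2$. The second term of $D_i^2$ must then be positive, so $h_\theta(i)<(t+1)\sqrt{\lambda_i}$. Thus $\theta(i)>e^{-K\lambda_i}$, and summing gives $\kappa\le K$. ∎

If $\lambda_i=\lambda$ for all $i$, then $\kappa=\max\{1,\min(\log\lambda,\lambda^{-1}\log s)\}$. This proves (1.4).

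**Remark 5.1.** In the paired design of [CP] (2007, Remark 3.2), $n_0=s$ and $n_i=1$, so $\kappa=1$ and $R$ is bounded. Their bias formula (4.10) shows that the risk ratio of the CSE of $\mu_0$ is at least $s/(8\pi)$ when all means are equal. This loss is avoidable.

Suppose instead that $\lambda^{-1}\log s\to\infty$ and $\lambda\log\lambda\ge\log s$. Then $R\sim2\lambda^{-1}\log s\to\infty$. The MLE satisfies

$$\min_{j\ge0}X_j\le\hat\mu_0\le X_0,\qquad X_i\le\hat\mu_i\le\max\Big(X_i,\ \frac{n_0X_0+n_iX_i}{n_0+n_i}\Big).$$

So its risk ratio is at most 2 at each treatment, and at most $[1+(\sqrt{2\log s}+1)/\sqrt\lambda]^2\sim R$ at the control. In this range no order-preserving estimator, bias-corrected or otherwise, improves to first order on the maximum risk ratio of the MLE.

Branching at many levels forces a loss even when the sample sizes are equal.

**Theorem 5.2.** *(a) For the complete $b$-ary tree with $k$ levels and equal sample sizes, $R\sim\frac12\log\min(b,k)$ as $\min(b,k)\to\infty$.*

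*(b) As $N\to\infty$, the supremum of $R$ over rooted trees with at most $N$ vertices is $(\frac12+o(1))\log\log N$ for equal sample sizes. If the supremum is also taken over all sample sizes, it is $(4+o(1))\log\log N$.*

*Proof.* By Theorem 2.1 it suffices to treat $\tau^2$. Rescaling all sample sizes changes neither $R$ nor $\tau$, so equal sample sizes may be taken to be 1.

*Lower bounds.* Consider a tree in which the vertices of level $j$ have sample size $n_j$, and each vertex of level $j-1$ has $b_j\ge2e^{\gamma^2n_j/2}$ children. Let $t$ be feasible. Choose a leaf $v$ uniformly, and let $u_j$ be the vertex of level $j$ in $[o,v]$.

Given $u=u_i$, the sequence $\theta_u(T_{u_j})\,b_{i+1}\cdots b_j$, $j\ge i$, is a nonnegative supermartingale starting at 1. With probability at least $\frac12$ it never exceeds 2. On that event $h_{\theta_u}(u_j)^2\ge\gamma^2(n_{i+1}+\dots+n_j)$ for all $j>i$. For $g\le\gamma$ the vector $y=g1_{[u,v]\setminus\{u\}}$ then satisfies the constraints, so equality holds in (2.4). Averaging (2.3) over $v$, with $g_i=t(n_i^{-1/2}+\sigma_v)$, we obtain

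$$\sum_{i:\ g_i\le\gamma}\frac{n_v}{n_i}\,e^{-n_ig_i^2/2}\le2.\tag{5.2}$$

For (a), take $\gamma^2=2\log(b/2)$. Then (5.2) gives $2t^2\ge\log(\min(b,k)/2)$.

For (b), put $L=\log N$ and $k=\lfloor L/\log^2L\rfloor$. For equal sample sizes, use (a) with $b=k$. For arbitrary sample sizes, use $k$ levels of sample size 1 followed by one level of sample size $k$, with $\gamma^2=4\log L$ and $b_j=\lceil2e^{\gamma^2n_j/2}\rceil$. Both trees have $e^{O(k\log L)}\le N$ vertices for large $N$. In the second, (5.2) shows that $g=t(1+k^{-1/2})$ satisfies $g>\gamma$ or $k^2e^{-g^2/2}\le2$. Either way, $t^2\ge(4-o(1))\log L$.

*Upper bounds.* We use (2.4) and

$$D_\theta(u,v;g)\ge g\,n[u,v]^{1/2}-h_\theta(v).\tag{5.3}$$

Write $x=n[u,v]/n_u$, and let $D$ be the distance appearing in (2.3).

In (a), $D\ge2t$, so $t\geq1$ is feasible if $2t^2\ge\log k$. Alternatively, let $\theta_u$ be uniform on the leaves of $T_u$ and put $2t=\sqrt{2\log b}+2$. Then (5.3) gives $D\ge2\sqrt x$, and $t$ is feasible because $\sum_{x\ge1}e^{-2x}<\frac12$.

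In (b), let $\theta_u$ be uniform on $T_u$, so that $h_{\theta_u}\le\sqrt{2L}$. If $t\ge4$ and $x>L$, then (5.3) gives $D\ge2\sqrt x$. For equal sample sizes the sum in (2.3) is therefore at most $Le^{-2t^2}+\frac12$, and $2t^2=\log(2L)$ suffices for large $N$.

For arbitrary sample sizes take $t^2=2\log(2L^2)$. Using $D\ge t$ when $x\le L$, we get $x^2e^{-D^2/2}\le\frac12$ for every $x$. Hence

$$\sum_{u\le v}\frac{n_v}{n_u}e^{-D^2/2}\le\frac12\sum_{u\le v}\frac{n_vn_u}{n[u,v]^2}\le\frac12\Big(1+n_v\int_{n_v}^\infty\frac{dz}{z^2}\Big)=1.\qquad∎$$

**Remark 5.2.** With a common sample size $n$, order-preserving estimators can be consistent in mean square, uniformly over components, means and rooted trees with at most $N$ vertices, if and only if $n/\log\log N\to\infty$. Compare the sufficient condition $n/\log s\to\infty$ for the MLE under the simple tree order in [CP] (2007, Theorem 3.5).

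## 6. OTHER PARTIAL ORDERS

Definition (1.3) applies to any finite partial order. In this section all sample sizes are equal, and we take them to be 1. Now $[u,v]$ denotes an order interval. The *cover graph* joins $u<v$ when nothing lies strictly between them.

We use two results from graph theory.

* (Robertson and Seymour (1983).) Graphs that exclude a fixed forest as a minor have path decompositions with bags of bounded size. A path decomposition is a sequence of vertex sets (bags) such that each edge lies in a bag and the bags containing any given vertex form a nonempty consecutive run.
* (van den Heuvel et al. (2017, Theorem 1.4).) Fix $m\ge4$. For every graph with no $K_m$ minor and every $r\ge1$, the vertices can be linearly ordered so that each $x$ weakly $r$-reaches at most $O(r^{m-1})$ vertices. Here $x$ *weakly $r$-reaches* $w$ if $w$ is the earliest vertex on some path of length at most $r$ from $x$ to $w$.

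**Theorem 6.1.** *Let $\mathcal G$ be a class of graphs closed under taking minors. Let $R_{\mathcal G}(N)$ be the largest value of $R$, for equal sample sizes, among partial orders with at most $N$ elements and cover graph in $\mathcal G$. With constants depending on $\mathcal G$:*

*(a) if some forest is not in $\mathcal G$, then $R_{\mathcal G}(N)$ is bounded;*

*(b) if $\mathcal G$ contains all forests but not all graphs, then $R_{\mathcal G}(N)\asymp\log\log N$;*

*(c) if $\mathcal G$ contains all graphs, then $R_{\mathcal G}(N)\asymp\log N$.*

*Proof.* Choose a nonempty set $S_{uv}\subseteq[u,v]$ for each $u\le v$. (With singletons, this is a 2-hop cover in the sense of Cohen, Halperin, Kaplan and Zwick (2003).) Let $\mathcal S_x$ consist of the distinct sets of the form $S_{ux}$ or $S_{xv}$. Suppose that $\sum_{S\in\mathcal S_x}e^{-|S|}\le M$ for every $x$, where $M\ge1$.

The estimator $\max_{u\le v}\min_{w\ge u}\bar X_{S_{uw}}$ is order-preserving, and its error at $v$ is at most $\max_{S\in\mathcal S_v}|\bar Z_S|$. For $z^2\ge2$, this maximum exceeds $z$ with probability at most $2Me^{1-z^2/2}$. Thus

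$$R\le C(1+\log M).\tag{6.1}$$

(a) Take a path decomposition with nonempty bags of size at most $k$. Let $B_1$ be the first bag, and let $B_{i+1}$ be the first later bag disjoint from $B_i$. The $B_i$ are pairwise disjoint, and every bag meets $B=\bigcup B_i$.

Suppose that an increasing path in the graph from $u$ to $v$ meets $B$, first at $x\in B_i$ and last at $y\in B_j$. Put $S_{uv}=[x,y]$. The path meets every $B_l$ with $l$ between $i$ and $j$, so $|S_{uv}|\ge|i-j|+1$.

Given $u$, there are at most $2k$ possibilities for $x$. Indeed, either $x=u$, or the bags containing $u$ lie between two consecutive $B_l$ (or after the last one) and $x$ belongs to one of these. Given $x$, the sum of $e^{-|[x,y]|}$ over the possible $y$ is at most $k\sum_{l\in\mathbb Z}e^{-|l|-1}\le k$. The same holds from the side of $v$, so these pairs contribute at most $4k^2$ to $M$.

The remaining pairs are joined by increasing paths that avoid $B$. Deleting $B$ reduces every bag, and we repeat the construction. Thus $M\le4k^3$, and (6.1) applies.

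(b) The lower bound is Theorem 5.2(b). For the upper bound, $\mathcal G$ excludes some $K_m$ with $m\ge4$. Take the linear ordering above with $r=\lceil\log N\rceil$. If $|[u,v]|\ge\log N$, put $S_{uv}=[u,v]$; such sets contribute at most 2 to $M$. Otherwise an increasing path from $u$ to $v$ has length at most $r$. Let $S_{uv}$ consist of its earliest vertex, which both $u$ and $v$ weakly $r$-reach. Then $M=O((\log N)^{m-1})$, and (6.1) applies.

(c) For the upper bound, take $S_{uv}=\{u\}$ in (6.1). For the lower bound, place each of $m=\lfloor N/2\rfloor$ lower elements below each of $m$ upper elements. Let $\nu$ equal 0 on the lower elements and $g$ on the upper ones, where $g^2=\frac12\log m$.

Form one mixture by raising a uniformly chosen lower mean to $g$, and another by reducing a uniformly chosen upper mean to 0. All these mean vectors obey the order. Each mixture has chi-square divergence $(e^{g^2}-1)/m\to0$ from $P_\nu$.

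Consider an order-preserving estimator with maximum risk $a^2$. Let $F$ be the largest of its lower components, divided by $g$ and truncated to $[0,1]$. The expectation of $F$ is at least $1-a/g$ under the first mixture and at most $a/g$ under the second. Hence $a\ge(\frac12-o(1))g$. ∎

**Remark 6.1.** Within a minor-closed class, then, the loss is unbounded precisely when the class contains all trees. Unless the class contains all graphs, rooted trees already attain the order of the worst loss. This holds, for example, for partial orders with planar cover graphs.
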